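# The Price of Changing Tasks: Tight Trade-offs Between Cumulative and Simple Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Data from one bandit deployment are often used to choose the policy for the next, after the reward or the policy class has been revised. Xu, Zhang and Murphy (2024) gave the lower bound $\mathbb E[\mathrm{SR}]\sqrt{\mathbb E[\mathrm{CR}]}=\Omega(1)$ for the cumulative regret (CR) of the first task and the simple regret (SR) of the second. They left open its dependence on the numbers $S$ of contexts and $K$ of arms, and asked for an instance-dependent version.

We show that the minimax product is $\Theta(\sqrt{SK\log\min(S,K)})$ for their change of policy class and $\Theta(\sqrt{SK})$ for their change of reward, provided $S\gtrsim\log K$ and the horizon is long enough. The logarithm cannot be removed by adaptive exploration. When cumulative regret is given as a budget, we obtain matching bounds for all $S$ and $K$. We also determine the local trade-off around each instance, up to universal constants, for arbitrary context distributions and gaps.

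## 1 Introduction

An online algorithm keeps its cumulative regret small by abandoning arms that look bad. Those arms may matter later. A mobile health study, for example, may first learn a single treatment for all users and then personalize it. This gives two tasks.

1. Task one: the agent plays $T$ rounds with policies from $\Pi^{(1)}$ and reward mapping $f^{(1)}$, and incurs cumulative regret.
2. Task two: the agent uses the recorded data to select a policy from $\Pi^{(2)}$, and incurs simple regret under $f^{(2)}$.

Krishnamurthy et al. (2023) studied identical tasks. Xu et al. (2024) let the tasks differ, either by adding the context as a feature or by changing the reward. Their main theorem, which builds on Simchi-Levi and Wang (2023), states that in both cases

$$
\inf_{\text{Algorithm}}\ \sup_{\text{Instance}}\ \mathbb E[\mathrm{SR}]\sqrt{\mathbb E[\mathrm{CR}]}=\Omega(1). \tag{1}
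$$

Their algorithm gives an upper bound of $\tilde O(SK)$.

**Progress since (1).** Jiang et al. (2026) treat reward changes without contexts, and find the minimax total regret up to logarithms, including its dependence on $K$. Shahverdikondori et al. (2026) find the minimax simple regret under a sample budget when the agent sees or selects the context before acting. Ma et al. (2026) obtain sharp products with the length of a confidence interval in place of simple regret. None of these works covers a change of policy class. There the agent cannot direct a pull to the context that needs it, so all contexts compete for the same pulls.

**Main contribution.** We let first-task policies depend on the context through a partition, which includes both cases of (1).

- Theorem 1 replaces $\Omega(1)$ by the optimal order when $S\gtrsim\log K$. As in (1), both regrets are evaluated at the same instance.
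- Theorem 2 gives the optimal simple regret under a cumulative regret budget, for all $S$ and $K$.
- Theorem 3 identifies a quantity that determines the trade-off near each instance. One algorithm attains it without knowing the instance.

The results show that *in the worst case, adding a feature between tasks is strictly more expensive than changing the reward.*

## 2 Problem Setup

**Notations.** The letters $c,C$ denote positive universal constants that may change between occurrences. Logarithms are natural, and $y_+=\max(y,0)$. We write KL and TV for Kullback–Leibler divergence and total variation distance.

**Two-task learning with a coarse feature.** Contexts are drawn i.i.d. from a known distribution with masses $p_x>0$ on $S$ points. There are $K\ge2$ arms. The contexts are partitioned into $G$ *cells*, and $\nu_x$ is the conditional probability of $x$ given its cell.

The class $\Pi^{(1)}$ consists of the randomized policies that are constant on each cell, and $\Pi^{(2)}$ consists of all policies. The history records the full context, the arm and the outcome. Outcomes are Gaussian with identity covariance and mean coordinates in $[0,1]$. Let $\mu^{(i)}(x,a)$ be the mean reward in task $i$. We consider two models.

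1. **Same reward.** The outcome is a scalar and is the reward in both tasks, so $\mu^{(1)}=\mu^{(2)}$.
2. **Changed reward.** The outcome is $(Y_1,Y_2)$, and $f^{(i)}(Y)=Y_i$.

A *box* is a pair $b=(g,a)$ of a cell and an arm. Let $N_b$ be its number of pulls, and let

$$
\Delta_b=\max_{a'}\sum_{x\in g}\nu_x\big(\mu^{(1)}(x,a')-\mu^{(1)}(x,a)\big).
$$

**Definition 1 (Cumulative regret).** The expected regret against the best policy in $\Pi^{(1)}$ is $\mathbb E[\mathrm{CR}]=\sum_b\Delta_b\,\mathbb E N_b$.

**Definition 2 (Simple regret).** For the selected policy $\hat\pi$,

$$
\mathrm{SR}=\sum_xp_x\Big(\max_a\mu^{(2)}(x,a)-\sum_a\hat\pi(a\mid x)\mu^{(2)}(x,a)\Big).
$$

**Remark 1.** As in (1), the two tasks are fixed before the infimum is taken. An algorithm may therefore depend on both of them and on $T$. It may also randomize.

## 3 Minimax Lower Bound

**Problem instance.** An instance is an array $\mu$ of means. We call a problem *balanced* if $p$ is uniform and each cell has $s=S/G$ contexts. In the same-reward model we also require $s\ge2$, since otherwise the tasks coincide. Put

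$$
D=SK\big(1+\log\min(s,K)\big),\qquad
\mathcal V_T=\inf_{\text{Algorithm}}\sup_\mu\ \mathbb E_\mu[\mathrm{SR}]\sqrt{\mathbb E_\mu[\mathrm{CR}]}.
$$

**Theorem 1.** *There is a universal constant $C_0$ such that the following holds for every balanced problem, in either model. Suppose that $K\ge3$ and $T\ge D^2/K$, or that $K=2$ and $T\ge e^{C_0D}$. If $S\ge C_0\log K$, then*

$$
c\sqrt D\le\mathcal V_T\le C\sqrt D .
$$

*Without the condition on $S$, we have $c\sqrt K\le\mathcal V_T\le C\sqrt D$.*

**Discussion.** The policy change of Xu et al. is the same-reward model with $G=1$, where $D\asymp SK\log\min(S,K)$. Their reward change is the changed-reward model with $G=S$, where $D=SK$.

Some condition on $T$ is necessary. For $G=1$, minimizing cumulative regret alone gives $\mathcal V_T\le C(KT)^{1/4}$, so the threshold $D^2/K$ has the right order there.

### 3.1 Lower bound construction

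Call $k=\lfloor K/2\rfloor$ of the arms *costly* and the others *safe*. For $\epsilon\in(0,1/8]$ and a matrix $\xi$ with entries in $[0,1]$, define the instance $(\xi,\epsilon)$ by the following means.

| | penalty context | test context $x$ |
|---|---|---|
| safe arm | $3/4$ | $1/2$ |
| costly arm $a$ | $0$ | $1/2+\epsilon(2\xi_{xa}-1)$ |

**Case of the same reward.** Each cell has $\lfloor s/2\rfloor$ test contexts. Its other contexts are penalty contexts.

**Case of a changed reward.** Every context plays both roles. The first column gives $\mu^{(1)}$ and the second gives $\mu^{(2)}$.

In both cases there are at least $S/3$ test contexts, and every costly arm has gap at least $1/4$. Let $N$ count the costly pulls, and let $\mathrm{SR}_{\rm test}$ be the contribution of the test contexts to SR. Then

$$
\mathbb E[\mathrm{CR}]\ge\mathbb EN/4,\qquad \mathrm{SR}\ge\mathrm{SR}_{\rm test}. \tag{2}
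$$

We draw $\xi$ as a sparse random binary matrix. After a small multiple of $s\epsilon^{-2}(1+\log\min(s,K))$ pulls of a box, noise in its many contexts still hides whether it contains a good entry. The agent then cannot tell which boxes deserve further pulls. This produces the logarithm.

A further argument is needed to make both regrets large at one instance. An algorithm might explore heavily on some instances and give up on the others, keeping the product small on each kind. We join the two kinds by a random path and find an instance where each behavior has constant probability. An exponential tail bound shows that giving up is still harmful there. The proof is in Appendix B.

## 4 Optimal Level of Exploration

We now fix a budget $B$ for cumulative regret.

**Theorem 2.** *Consider any balanced problem, in either model, with any $T$ and $K\ge2$.*

*(a) If $\sup_\mu\mathbb E[\mathrm{CR}]\le B$, then $\sup_\mu\mathbb E[\mathrm{SR}]\ge c\min(1,\sqrt{D/B})$.*

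*(b) For every $0<B\le T$, there is an algorithm that satisfies, on all instances,*

$$
\mathbb E[\mathrm{CR}]\le B+C\sqrt{GKT},\qquad \mathbb E[\mathrm{SR}]\le C\sqrt{D/B}.
$$

For $s=1$ this agrees with the rates of Jiang et al. (2026) and Shahverdikondori et al. (2026). The new feature is the dependence on $s$. Logarithmic factors of a similar flavor appear in lower bounds for reinforcement learning (Zhang et al., 2020; arXiv:2612.21737).

Our algorithm shares its initial samples among the contexts of a cell. It then runs a weighted form of median elimination (Even-Dar et al., 2006) for each context. Zhou and Tian (2022) give related adaptations for unequal variances.

**Definition 3 (Admissible design).** Consider a bipartite graph, without isolated vertices, that joins contexts to boxes of their own cells. A design consists of positive accuracies $\epsilon_x$ and sample sizes $n_b$. For each edge put

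$$
\ell_{xb}=n_b\nu_x\epsilon_x^2 .
$$

The design is *admissible* if all $\ell_{xb}\ge1$ and each edge can be charged to one of its endpoints so that every vertex has load at most one. The *load* of a vertex is the sum of $e^{-\ell_{xb}}$ over the edges charged to it.

A *batch* of size $n$ in box $(g,a)$ plays $a$ on the next $n$ visits to $g$. For each $x\in g$ it estimates $\mu^{(2)}(x,a)$ by the sample mean clipped to $[0,1]$, or by $1/2$ if $x$ did not occur.

**Selection procedure.** The input is a design with its charges, and weights $d_b\ge0$ that are positive on all boxes to which an edge is charged. First give each box two *shared* batches of size $\lceil n_b\rceil$. Then do the following for each context $x$.

1. Among the neighbors whose edge is charged to $x$, if any, make the one with the best estimate in the first shared batch a *finalist*.
2. Let $A_0$ be the set of other neighbors, and put $\alpha_x=\sum_{b\in A_0}d_be^{-\ell_{xb}}$. For $j=0,1,\ldots$, while $A_j$ is nonempty:
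   - Sort $A_j$ by decreasing estimate. Use the first shared batch if $j=0$, and otherwise fresh batches of size $\lceil(3/2)^j/(\nu_x\epsilon_x^2)\rceil$.
   - Let $A_{j+1}$ be the longest prefix of total weight at most $2^{-j}\alpha_x$. Make the next box, if there is one, a finalist.
3. Re-estimate the finalists from step 1 and round $0$ with the second shared batch. Re-estimate each later finalist with a fresh batch of the size used in its round. Return the finalist with the best new estimate.

Each cell runs its own batches and switches to MOSS (Audibert and Bubeck, 2009) when they end. All policies played are in $\Pi^{(1)}$.

Theorem 2 also sharpens the three regimes of Xu et al. for the objective $\mathbb E[\mathrm{CR}]+T'\mathbb E[\mathrm{SR}]$. Let $T,T'\ge D$ and $B^*=D^{1/3}T'^{2/3}$.

1. **Regime 1: $T\le B^*$.** The choice $B=T$ attains the minimax value $\Theta(T'\sqrt{D/T})$.
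2. **Regime 2: $\sqrt{GKT}\le B^*<T$.** The choice $B=B^*$ attains the minimax value $\Theta(B^*)$. For the lower bound, apply part (a) with $B$ equal to the algorithm's worst-case objective.
3. **Regime 3: $B^*<\sqrt{GKT}$.** The choice $B=B^*$ gives $O(\sqrt{GKT})$, the usual bound for the first task alone.

## 5 Study on Individual Instances

We now allow any context distribution and any partition. Fix an instance $\mu_0$ with means in $(0,1)$ and gaps $\Delta_b$. Let $O_x=\arg\max_a\mu_0^{(2)}(x,a)$. As in the local analysis of treatment rules (Hirano and Porter, 2009), the difficult decisions near $\mu_0$ are those between tied arms.

**Definition 4 (Conflict graph).** Join a context $x\in g$ to the box $b=(g,a)$ when $|O_x|\ge2$, $a\in O_x$ and $\Delta_b>0$. Delete isolated vertices, and set

$$
\Psi(\mu_0)=\inf_{(\epsilon,n)\text{ admissible}}\Big(\sum_xp_x\epsilon_x\Big)\Big(\sum_b\Delta_bn_b\Big)^{1/2}.
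$$

If there are no edges, set $\Psi(\mu_0)=0$.

Any edge forces $\Psi\ge p_x\sqrt{\Delta_b/\nu_x}$, so $\Psi$ vanishes exactly when the graph is empty. This always happens for identical tasks.

**Theorem 3.** *Let $B=B_T$ satisfy $B/\sqrt T\to\infty$ and $B/T\to0$. Put $\mathcal P_T=\{\mu:\|\mu-\mu_0\|_\infty\le B^{-1/3}\}$. In either model the following hold.*

*(a) Every sequence of algorithms with $\sup_{\mathcal P_T}\mathbb E[\mathrm{CR}]\le B$ satisfies*

$$
\liminf_{T\to\infty}\sqrt B\,\sup_{\mathcal P_T}\mathbb E[\mathrm{SR}]\ge c\,\Psi(\mu_0).
$$

*(b) There is one sequence of algorithms that, for every $\mu_0$, has $\sup_{\mathcal P_T}\mathbb E[\mathrm{CR}]\le B$ for all large $T$, and*

$$
\limsup_{T\to\infty}\sqrt B\,\sup_{\mathcal P_T}\mathbb E[\mathrm{SR}]\le C\,\Psi(\mu_0).
$$

The two extreme partitions give different formulas.

**Proposition 1.** *(a) If every cell is a single context, then*

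$$
\Psi=\Big(\sum_xp_x^{2/3}\Big(\sum_{b\text{ adjacent to }x}\Delta_b\Big)^{1/3}\Big)^{3/2}.
$$

*(b) Suppose $G=1$, and the conflict graph is complete between contexts of masses $p_1\ge\dots\ge p_r$ and $k$ boxes with common gap $\Delta$. Then, up to universal constants,*

$$
\Psi\asymp\sqrt{k\Delta}\ \sum_{i=1}^r\sqrt{p_i\big(1+\log\min(i,k)\big)}.
$$

The exponent $2/3$ in (a) is the one found by Shahverdikondori et al. (2026) for active context selection. In (b), the logarithmic price paid by a context depends on its rank.

## 6 Discussion

The dependence of (1) on the problem size is governed by how many contexts must share the pulls of an arm. With one context per cell, elimination removes the logarithm of the union bound. With at least $K$ contexts per cell, uniform exploration is already optimal in order.

**Limitations.** When $S<C_0\log K$, Theorem 1 leaves a factor $O(\sqrt{\log K\log\log K})$ open as $K\to\infty$. Theorems 2 and 3 have no such gap, but they bound the two regrets separately. Theorem 3 is asymptotic. We have not optimized the constants, and we do not treat the removal of features.

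## A Posterior Bounds

Our lower bounds use priors of the following form. For certain pairs $(x,b)$, with $b=(g,a)$ and $x\in g$, draw independent $\xi_{xb}\sim\mathrm{Bernoulli}(\rho_{xb})$. The mean $\mu^{(2)}(x,a)$ is a fixed number plus $\eta_x(2\xi_{xb}-1)$, where $\eta_x\le1/4$. All other outcome means are fixed. Sums and products over pairs refer to these random pairs.

Generate the interaction from an i.i.d. sequence of cells and one tape for each box. Given the instance, the tapes are independent and contain i.i.d. context–outcome pairs. A pull reads the next entry of its tape.

Fix integers $m_b\ge0$. Let $\mathcal D$ contain the cell sequence, the algorithm's random seed, the first $m_b$ entries of each box that has a random pair, and the full tapes of all other boxes. Put

$$
q_{xb}=\mathbb P(\xi_{xb}=1\mid\mathcal D),\qquad \Lambda_{xb}=\exp(5m_b\nu_x\eta_x^2).
$$

A box with a random pair is *opened* if $N_b>m_b$. Its *hidden state* consists of its variables $\xi_{xb}$ and the rest of its tape. Let $\mathcal O$ be the set of opened boxes, and let $\mathcal F$ contain $\mathcal D$, $\mathcal O$ and the hidden states of the opened boxes. The whole run is $\mathcal F$-measurable.

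**Lemma 1.** *(i) The vectors $(q_{xb})_x$ are independent across boxes. Within a box the $q_{xb}$ are uncorrelated, with $\mathbb Eq_{xb}=\rho_{xb}$ and $\mathbb Eq_{xb}^2\le\rho_{xb}^2\Lambda_{xb}$. The variable $R_b=\prod_x\frac{1+q_{xb}}{1+\rho_{xb}}$ has mean one, and*

$$
\mathbb ER_b^2\le\prod_x\big(1+\rho_{xb}^2(\Lambda_{xb}-1)\big),\qquad
\mathbb E\prod_x\big(1+\tfrac98q_{xb}^2\big)\le\prod_x\big(1+\tfrac98\rho_{xb}^2\Lambda_{xb}\big).
$$

*(ii) Given $\mathcal F$, the $\xi_{xb}$ with $b\notin\mathcal O$ are independent $\mathrm{Bernoulli}(q_{xb})$ variables.*

*(iii) We have $\mathbb E[\xi_{xb}\mathbf 1_{b\in\mathcal O}]=\mathbb E[q_{xb}\mathbf 1_{b\in\mathcal O}]$. The variable $M=\prod_{b\in\mathcal O}\prod_x\frac{2^{\xi_{xb}}}{1+q_{xb}}$ has mean one.*

*Proof.* (i) Each vector depends only on its own tape. Condition on the context labels of the first $m_b$ entries, and let $J_x$ count the occurrences of $x$. The $q_{xb}$ are then independent with means $\rho_{xb}$.

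Drop the indices, and let $L$ be the likelihood ratio of $\xi=1$ against $\xi=0$. Then $q=\rho L/(1-\rho+\rho L)$ and $\mathbb E_0L^2=e^{4\eta^2J}$. The conditional variance of $q$ is

$$
\mathbb E_0\frac{\rho^2(1-\rho)^2(L-1)^2}{1-\rho+\rho L}\le\rho^2\big(e^{4\eta^2J}-1\big).
$$

The conditional expectations of the two products in (i) are therefore at most

$$
\prod_x\big(1-\rho_{xb}^2+\rho_{xb}^2e^{4\eta_x^2J_x}\big)
\quad\text{and}\quad
\prod_x\big(1+\tfrac98\rho_{xb}^2e^{4\eta_x^2J_x}\big).
$$

Both expand with nonnegative coefficients. Since $e^{4\eta^2}-1\le5\eta^2$, every set $X$ of these contexts satisfies

$$
\mathbb E\prod_{x\in X}e^{4\eta_x^2J_x}
=\Big(1+\sum_{x\in X}\nu_x(e^{4\eta_x^2}-1)\Big)^{m_b}\le\prod_{x\in X}\Lambda_{xb}.
$$

This proves (i).

(ii) and (iii). Given $\mathcal D$, the hidden states are independent, and the $\xi_{xb}$ are independent $\mathrm{Bernoulli}(q_{xb})$ variables. Reveal each hidden state when its box is opened. Which box opens next, or whether none does, is determined by $\mathcal D$ and the states already revealed. By induction, the unrevealed states keep their conditional law. This gives (ii) and the first identity in (iii). Since $\mathbb E[2^{\xi_{xb}}\mid\mathcal D]=1+q_{xb}$, the partial products of $M$ in opening order form a martingale with finitely many steps. ∎

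## B Proof of Theorem 1

The upper bound follows from Theorem 2(b) with $B=T$, because $\mathbb E[\mathrm{CR}]\le T$. For the lower bounds, fix an algorithm and use the instances of Section 3.1. Put

$$
\kappa=10^{-3},\qquad\rho=\kappa/k,\qquad\chi=\kappa\min(s,k),\qquad D_1=\tfrac15\kappa Sk\log(1+\chi).
$$

Since $k\ge K/3$ and $\log(1+\kappa y)\ge\kappa\log(1+y)$, we have $cD\le D_1\le D$.

### B.1 Success with few costly pulls is exponentially unlikely

**Lemma 2.** *Let $S\ge12$ and $\epsilon\le1/8$. Fix one row of $\xi$ arbitrarily in $[0,1]^k$, and draw all other entries independently from $\mathrm{Bernoulli}(\rho)$. Over this draw and the run,*

$$
\mathbb P\big(N\le D_1/\epsilon^2,\ \mathrm{SR}_{\rm test}<\kappa\epsilon/32\big)\le3e^{-\kappa S/300}.
$$

*Proof.* Apply Lemma 1 with $\eta_x=\epsilon$ and $m_b=\lfloor s\log(1+\chi)/(5\epsilon^2)\rfloor$. Then $\Lambda_{xb}\le1+\chi$. Opening a box takes $m_b+1$ pulls, so $N\le D_1/\epsilon^2$ implies $|\mathcal O|\le\kappa Gk$.

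Let $H$ count the random rows that contain a one. Write $\hat\pi(b\mid x)$ for the probability that $\hat\pi$ gives to the arm of $b$ at $x$, and put

$$
Z_1=\sum_{b\in\mathcal O}\sum_x\xi_{xb},\qquad
Z_2=\sum_x\sum_{b\notin\mathcal O}\hat\pi(b\mid x)(2\xi_{xb}-1).
$$

The best mean in a random row is $1/2+\epsilon$ if the row contains a one, and $1/2$ otherwise. Hence

$$
\mathrm{SR}_{\rm test}\ge\frac\epsilon S(H-Z_1-Z_2). \tag{3}
$$

*The term $H$.* There are at least $S/3-1\ge S/4$ random rows. Each contains a one with probability at least $\kappa/2$. Chernoff's bound gives $\mathbb P(H\le\kappa S/16)\le e^{-\kappa S/64}$.

*The term $Z_2$.* Given $\mathcal F$, the rows contribute independently. Each contribution is a convex combination of $0$ and the variables $2\xi_{xb}-1$. For $\xi\sim\mathrm{Bernoulli}(q)$,

$$
\mathbb E2^{2\xi-1}=(1+3q)/2\le1+\tfrac98q^2 .
$$

Jensen's inequality and Lemma 1 give

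$$
\mathbb E2^{Z_2}\le\mathbb E\prod_{x,b}\big(1+\tfrac98q_{xb}^2\big)\le\exp\big(\tfrac98Sk\rho^2(1+\chi)\big)\le e^{2\kappa^2S}.
$$

*The term $Z_1$.* Put $\lambda=s\rho$. By Lemma 1, convexity and $\rho\chi\le1$,

$$
\operatorname{Var}R_b\le e^{\lambda\rho\chi}-1\le\rho\chi(e^\lambda-1).
$$

The inequality $(y-z)_+\le y^2/(4z)$ for $z>0$ now yields $\mathbb E(R_b-e^\lambda)_+\le\rho\chi/4$. Thus $Q=\prod_b(1+(R_b-e^\lambda)_+)$ satisfies

$$
\mathbb EQ\le e^{Gk\rho\chi/4}\le e^{\kappa^2S/4}.
$$

For each box,

$$
\prod_x(1+q_{xb})\le e^\lambda R_b\le e^{2\lambda}\big(1+(R_b-e^\lambda)_+\big).
$$

When $|\mathcal O|\le\kappa Gk$, it follows that $2^{Z_1}\le e^{2\kappa^2S}MQ$. By Cauchy–Schwarz,

$$
\mathbb E\big[2^{Z_1/2}\mathbf 1_{|\mathcal O|\le\kappa Gk}\big]\le e^{\kappa^2S}\sqrt{\mathbb EM\,\mathbb EQ}\le e^{2\kappa^2S}.
$$

By Markov's inequality, each of the events $\{Z_2\ge\kappa S/64\}$ and $\{Z_1\ge\kappa S/64,\ |\mathcal O|\le\kappa Gk\}$ has probability at most $e^{2\kappa^2S}2^{-\kappa S/128}\le e^{-\kappa S/300}$. A union bound and (3) finish the proof. ∎

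### B.2 Finding one hard instance

For $\beta>0$ define

$$
u(\xi,\epsilon)=\mathbb E_{\xi,\epsilon}\min(1,N\epsilon^2/\beta).
$$

The law of the history is continuous in $\epsilon$ in total variation, and $N\le T$. So $u$ is continuous in $\epsilon$ and tends to zero as $\epsilon\to0$. By (2),

$$
\mathbb E[\mathrm{CR}]\ge\frac{\beta u}{4\epsilon^2},\qquad \mathbb P(N\le\beta/\epsilon^2)\ge1-u. \tag{4}
$$

The *stopped run* ends just before the outcome of costly pull number $\lfloor\beta/\epsilon^2\rfloor+1$ is seen, if that pull occurs. It determines $\min(1,N\epsilon^2/\beta)$, and on $\{N\le\beta/\epsilon^2\}$ it determines $\hat\pi$. It sees at most $\beta/\epsilon^2$ costly outcomes. The chain rule for KL and Pinsker's inequality give

$$
|u(\xi,\epsilon)-u(\xi',\epsilon)|\le\sqrt\beta\,\|\xi-\xi'\|_\infty. \tag{5}
$$

Call $(\xi,\epsilon)$ *$\beta$-hard* if

$$
\mathbb P_{\xi,\epsilon}\big(N\le\beta/\epsilon^2,\ \mathrm{SR}_{\rm test}\ge\kappa\epsilon/32\big)\ge1/8 \tag{6}
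$$

and, in addition, either $u(\xi,\epsilon)\ge1/4$ or $\epsilon=1/8$.

**Lemma 3.** *A $(k/100)$-hard instance always exists. If $S\ge C_0\log K$, a $D_1$-hard instance exists.*

*Proof.* *First claim.* Let $\beta=k/100$. If $u(0,1/8)\le1/2$, take $\epsilon=1/8$. Otherwise choose $\epsilon$ with $u(0,\epsilon)=1/2$.

Under $\xi=0$, some costly arm $a$ is observed at most $1/(100\epsilon^2)$ times in expectation in the stopped run. Let $\xi^a$ have ones in column $a$ and zeros elsewhere. The two stopped runs have $\mathrm{KL}\le1/50$, so $\mathrm{TV}\le1/10$.

Let $z$ be the average of $\hat\pi(a\mid x)$ over the test contexts. Then $\mathrm{SR}_{\rm test}$ is at least $\epsilon z/3$ under $0$, and at least $\epsilon(1-z)/3$ under $\xi^a$. By (4), one of the events

$$
\{N\le\beta/\epsilon^2,\ z\ge1/2\},\qquad\{N\le\beta/\epsilon^2,\ z<1/2\}
$$

has probability at least $1/4$ under $0$. In the first case $(0,\epsilon)$ is hard. In the second case $(\xi^a,\epsilon)$ is hard, since both this probability and $u$ change by at most $1/10$.

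*Second claim.* Let $\beta=D_1$. Choose $C_0$ so that $S\ge C_0\log K$ implies $S\ge12$ and

$$
24e^{-\kappa S/300}<\frac1{36S^2\sqrt K}. \tag{7}
$$

Let $\bar u(\epsilon)$ be the average of $u$ over matrices with independent $\mathrm{Bernoulli}(\rho)$ entries. If $\bar u(1/8)\le1/2$, take $\epsilon=1/8$. By (4) and Lemma 2, the probability in (6) averages at least $1/2-3e^{-\kappa S/300}\ge1/8$, so some instance is hard.

Otherwise choose $\epsilon$ with $\bar u(\epsilon)=1/2$, and draw two independent matrices $\xi,\xi'$ from this prior. By Markov's inequality, with probability at least $1/9$ we have both $u(\xi,\epsilon)\le3/4$ and $u(\xi',\epsilon)\ge1/4$.

Move from $\xi$ to $\xi'$ one row at a time, in a fixed order, interpolating each row in $I=\lceil2\sqrt D\rceil$ equal steps. By (5), a step changes $u$ by at most $1/2$. On the event above, the first point with $u\ge1/4$ therefore has $u\le3/4$.

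Since $D\le S^2K$, the path has at most $SI+1\le4S^2\sqrt K$ points. Hence there is a *deterministic* position on the path whose random matrix $\zeta$ satisfies

$$
\mathbb P\big(1/4\le u(\zeta,\epsilon)\le3/4\big)\ge\frac1{36S^2\sqrt K}.
$$

All rows of $\zeta$ but one follow the prior and are independent of the remaining row, so Lemma 2 applies. Call $\zeta$ exceptional if the event of Lemma 2 has conditional probability above $1/8$ given $\zeta$. By Markov's inequality, this happens with probability at most $24e^{-\kappa S/300}$.

By (7), some nonexceptional $\zeta$ has $1/4\le u\le3/4$. By (4), it satisfies (6). ∎

### B.3 Completing the proof

Take a $\beta$-hard instance from Lemma 3, and note that $\beta\le D$. It suffices to find an instance whose product is at least $c\sqrt\beta$.

If $u\ge1/4$, then (4) and (6) give

$$
\mathbb E[\mathrm{SR}]\sqrt{\mathbb E[\mathrm{CR}]}\ge\frac{\kappa\epsilon}{256}\cdot\frac{\sqrt\beta}{4\epsilon}=c\sqrt\beta.
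$$

Otherwise $\epsilon=1/8$, so the simple regret is already a constant. We force large cumulative regret by changing only penalty entries, which leaves $\mathrm{SR}_{\rm test}$ the same function of $\hat\pi$. Such a step is needed because an algorithm that plays only safe arms has zero cumulative regret on the unmodified family. Ma et al. (2026) address the same issue for confidence intervals by using several base instances.

*Case $K\ge3$.* There are $k_0=K-k\ge2$ safe arms. One of them, $a^*$, has at most $T/k_0$ expected pulls. Raise its penalty entries by $\gamma=\frac18\sqrt{k_0/T}\le\frac18$. The full runs have $\mathrm{KL}\le1/128$, so $\mathrm{TV}\le1/16$.

In the new instance the event in (6) has probability at least $1/16$, so $\mathbb E[\mathrm{SR}]\ge c$. Arms other than $a^*$ receive at least $T/2-T/16$ expected pulls, each with gap at least $\gamma/2$. Thus $\mathbb E[\mathrm{CR}]\ge c\sqrt{KT}\ge cD$.

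*Case $K=2$.* Raise the penalty entries of the costly arm to $1$. The safe arm now has gap at least $1/16$, and the stopped runs have $\mathrm{KL}\le32\beta$. Let $\mathcal E$ be the event in (6), and let $\mathbb P'$ be the new law. Data processing gives

$$
32\beta\ge\mathbb P(\mathcal E)\log\frac1{\mathbb P'(\mathcal E)}-\log2,
$$

so $\mathbb P'(\mathcal E)\ge e^{-CD}$. In the new instance, $\mathbb E[\mathrm{SR}]\ge e^{-CD}$ and $\mathbb E[\mathrm{CR}]\ge e^{-CD}(T-64D)$. If $T\ge e^{C_0D}$ with $C_0$ large enough, the product exceeds $\sqrt D$. ∎

## C Proof of Theorem 2

### C.1 Lower bound

Take $\beta=D_1$ if $3e^{-\kappa S/300}\le1/4$. Otherwise $S$ is bounded by a universal constant, and we take $\beta=k/100$. In both cases $\beta\ge cD$.

Put $\epsilon=\min(1/8,\sqrt{\beta/(8B)})$. By (4), $u(\xi,\epsilon)\le1/2$ for every $\xi$. In the first case, (4) and Lemma 2 give an instance satisfying (6). In the second case, the two-point comparison in Lemma 3 gives one, since it derives (6) from $u(0,\epsilon)\le1/2$ alone. At this instance $\mathbb E[\mathrm{SR}]\ge\kappa\epsilon/256$. ∎

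### C.2 The selection procedure

**Lemma 4.** *Run the procedure to completion with all $\epsilon_x\le1$. Assume the design is admissible, except that contexts may have load up to $2$.*

*(i) In each cell, its pulls satisfy $\sum_bd_bN_b\le28\sum_bd_bn_b$ on every sample path. Boxes of weight zero receive only their shared batches.*

*(ii) For each $x$, the mean of the returned arm is within $C\epsilon_x$ of that of the best neighbor of $x$, in expectation.*

*Proof.* (i) Put $t_x=1/(\nu_x\epsilon_x^2)$, so that $1\le t_x\le n_b$ on every edge. The shared batches have total weight at most $4\sum_bd_bn_b$.

Round $j\ge1$ for $x$ uses at most two batches for each box in $A_j$. Each has size at most $2(3/2)^jt_x$, and $A_j$ has weight at most $2^{1-j}\alpha_x$. These rounds contribute at most $8\alpha_xt_x\sum_{j\ge1}(3/4)^j=24\alpha_xt_x$. Since boxes have load at most one,

$$
\sum_x\alpha_xt_x\le\sum_bd_bn_b\sum_{x:\ (x,b)\text{ charged to }b}e^{-\ell_{xb}}\le\sum_bd_bn_b .
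$$

(ii) A batch of size $n$ contains $J\sim\mathrm{Binomial}(n,\nu_x)$ observations of $x$. For $0<y\le1$ and either sign,

$$
\mathbb P\big(\pm(\hat\mu-\mu)>y\big)\le\mathbb Ee^{-Jy^2/2}\le e^{-n\nu_xy^2/3}. \tag{8}
$$

For $y>1$ the probability is zero because of clipping.

Consider round $j$, conditionally on $A_j$. Put $\eta=(2/3)^{j/2}\epsilon_x$. Let $\ell_b=\ell_{xb}$ if $j=0$, and $\ell_b=1$ otherwise. In both cases

$$
\sum_{b\in A_j}d_be^{-\ell_b}\le2^{-j}\alpha_x .
$$

By (8), for $z\ge\sqrt3$ an error larger than $z\eta$ in a given direction has probability at most $e^{-\ell_bz^2/3}\le e^{-\ell_b}e^{1-z^2/3}$.

Call the boxes in $A_{j+1}$ and the new finalist *retained*. Suppose that every retained box is more than $2z\eta$ worse than the best box of $A_j$. Then the retained boxes have total weight above $2^{-j}\alpha_x$, and all are ranked ahead of the best box. So either the best box is underestimated by more than $z\eta$, or every retained box is overestimated by more than $z\eta$.

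Apply Markov's inequality to the total weight of the overestimated boxes. The two events together have probability at most $2e^{1-z^2/3}$. Integrating over $z$, round $j$ loses at most $C(2/3)^{j/2}\epsilon_x$ in expectation.

In step 1, the same tail bound, a union bound and the load condition at $x$ give an expected loss of at most $C\epsilon_x$. The lists eventually become empty because their weights are positive. Summing the losses, the best finalist is within $C\epsilon_x$ of the best neighbor in expectation.

Step 3 loses at most twice the sum of the absolute errors of the new estimates. Each finalist is re-estimated with data independent of its selection. By (8), the expected sum is at most $C\epsilon_x(1+\sum_{j\ge0}(2/3)^{j/2})\le C\epsilon_x$. ∎

### C.3 Upper bound

On a $1$-subgaussian bandit with gaps $\Delta_a$ and horizon $n$, MOSS has regret at most $39\sqrt{Kn}+\sum_a\Delta_a$ (Lattimore and Szepesvári, 2020, Theorem 9.1). The first-task reward of a box is $\sqrt{5/4}$-subgaussian, and the gaps are at most one. After rescaling and the doubling trick, MOSS has regret at most $C\sqrt{Kn}$ on any number $n$ of visits to a cell. The number of visits left when MOSS starts is independent of the tape entries it will read. By Cauchy–Schwarz, all MOSS phases together cost at most $C\sqrt{GKT}$.

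If $B<56D$, use MOSS alone and the bound $\mathrm{SR}\le1$. Otherwise join each context to all boxes of its cell, and set

$$
d_b=1,\qquad\epsilon_x^2=\epsilon^2=56D/B,\qquad n_b=s\big(1+\log\min(s,K)\big)/\epsilon^2 .
$$

Charge all edges to contexts if $K\le s$, and to boxes otherwise. This design is admissible.

By Lemma 4, each cell needs at most $B/(2G)$ visits, so the procedure costs at most $B/2$ in regret. A given cell receives too few visits with probability at most $e^{-T/(8G)}\le C\sqrt{D/B}$. In that case return arbitrary arms in that cell. Lemma 4(ii) now gives $\mathbb E[\mathrm{SR}]\le C\sqrt{D/B}$. ∎

## D Proof of Theorem 3

### D.1 Lower bound

Assume the conflict graph has an edge. We obtain both an admissible design and a hard prior from the minimizer of one smooth function.

**A smooth objective.** Write $v_x=p_x\epsilon_x$ and $w_b=\Delta_bn_b$. Over all positive $(\epsilon,n)$, minimize

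$$
F=\sum_xv_x+\sum_bw_b+\sum_{\text{edges }(x,b)}\frac{v_xw_b}{v_x+w_b}\cdot\frac{e^{-\ell_{xb}}}{\ell_{xb}^2}.
$$

The first two sums bound all variables from above on a sublevel set. On such a set, an edge term is at least a positive multiple of $1/(n_b\epsilon_x^3)$, which bounds the variables from below. So a minimizer exists. At the minimizer put

$$
\phi_{xb}=\frac{v_xw_b}{v_x+w_b}\cdot\frac{(\ell_{xb}+2)e^{-\ell_{xb}}}{\ell_{xb}^2},\qquad U=\sum_xv_x,\qquad W=\sum_bw_b .
$$

Differentiating in $\log n_b$ and $\log\epsilon_x$ gives

$$
w_b=\sum_x\phi_{xb}\Big(1-\frac{v_x}{(v_x+w_b)(\ell_{xb}+2)}\Big),\qquad
v_x=\sum_b\phi_{xb}\Big(2-\frac{w_b}{(v_x+w_b)(\ell_{xb}+2)}\Big).
$$

Consequently

$$
w_b\le\sum_x\phi_{xb}\le2w_b,\qquad \frac{v_x}2\le\sum_b\phi_{xb}\le v_x,\qquad W\le U. \tag{9}
$$

**The design.** Charge an edge to $x$ if $v_x\le w_b$, and to $b$ otherwise. Since $v_xw_b/(v_x+w_b)\ge\frac12\min(v_x,w_b)$, (9) shows that the edges charged to any one vertex satisfy

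$$
\sum(\ell+2)e^{-\ell}/\ell^2\le4 .
$$

Each summand is decreasing in $\ell$ and exceeds $4$ at $\ell=1/2$. Thus all $\ell_{xb}\ge1/2$, and

$$
\phi_{xb}e^{\ell_{xb}}\le10\min(v_x,w_b). \tag{10}
$$

Moreover $4\ell^2e^{-\ell}\le16/e^2<\ell+2$ for $\ell\ge1/2$, so $e^{-2\ell}\le\frac14(\ell+2)e^{-\ell}/\ell^2$. Hence $(\epsilon,2n)$ is admissible, and

$$
\Psi(\mu_0)\le U\sqrt{2W}. \tag{11}
$$

**The prior.** For each context of the graph, leave unperturbed one arm of $O_x$ with the smallest $\phi_{xb}$, where $\phi_{xb}=0$ on non-edges. Since $|O_x|\ge2$, the remaining edges satisfy $\sum_b\phi_{xb}\ge v_x/4$. On these edges perturb $\mu_0$ as in Appendix A, with

$$
\theta=\frac1{100},\quad\rho_{xb}=\frac{\theta\phi_{xb}}{v_x},\quad\tau=\frac{2\cdot10^4B}{W},\quad\eta_x=\frac{\epsilon_x}{\sqrt{5\tau}},\quad m_b=\lfloor\tau n_b\rfloor .
$$

Then $\Lambda_{xb}\le e^{\ell_{xb}}$. The perturbations are $O(B^{-1/2})$. For large $T$, every instance in the prior therefore lies in $\mathcal P_T$ and has gaps at least $\Delta_b/2$. The budget implies

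$$
\sum_bw_b\,\mathbb P(b\in\mathcal O)\le2B/\tau=10^{-4}W. \tag{12}
$$

The regret at $x$ is at least

$$
\eta_x\Big(\mathbf 1\{\xi_{xb}=1\text{ for some }b\}-\sum_b\hat\pi(b\mid x)(2\xi_{xb}-1)\Big).
$$

The indicator has mean at least $1-e^{-\theta/4}\ge\theta/5$. For unopened boxes use Lemma 1(ii) and $2q-1\le q^2$. For opened boxes use $\hat\pi(b\mid x)(2\xi_{xb}-1)\le\xi_{xb}$ and Lemma 1(iii). Averaging over the prior gives

$$
\sqrt{5\tau}\,\mathbb E[\mathrm{SR}]\ge\frac{\theta U}5-\sum_{x,b}v_x\mathbb Eq_{xb}^2-\sum_b\mathbb E\Big[\mathbf 1_{b\in\mathcal O}\sum_xv_xq_{xb}\Big].
$$

By Lemma 1(i), (9) and (10), the first subtracted term is at most $10\theta^2U=\theta U/10$. The same facts give

$$
\mathbb E\Big(\sum_xv_xq_{xb}\Big)^2\le\theta^2\Big(\sum_x\phi_{xb}\Big)^2+\theta^2\sum_x\phi_{xb}^2e^{\ell_{xb}}\le25\theta^2w_b^2 .
$$

By Cauchy–Schwarz, applied twice, and (12), the second subtracted term is at most

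$$
5\theta\sum_bw_b\sqrt{\mathbb P(b\in\mathcal O)}\le\theta W/20\le\theta U/20 .
$$

Therefore $\mathbb E[\mathrm{SR}]\ge\theta U/(20\sqrt{5\tau})=cU\sqrt{W/B}$, and (11) proves part (a). ∎

### D.2 Upper bound

Here asymptotic notation may depend on $\mu_0$, $p$, $K$ and the partition, but is uniform over $\mathcal P_T$.

**Pilot phase.** Play uniformly random arms for $\lceil B^{3/4}\rceil$ rounds. Apply (8) to both rewards, with $p_x/K$ in place of $\nu_x$. Except with probability $e^{-\Omega(B^{1/12})}$, all estimated means are within $2B^{-1/3}$ of $\mu_0$. Since $T=o(B^2)$, failure contributes $o(1)$ to CR and $o(B^{-1/2})$ to SR, whatever is done afterwards. Assume from now on that the pilot succeeds.

Declare an estimated gap, in either task, to be zero if it is below $B^{-1/4}$. For large $T$ this recovers every $O_x$ and every zero gap of $\mu_0$, and hence the conflict graph. Round each remaining first-task gap estimate up to an integer power of two, and call it $d_b$. Then $\Delta_b/2\le d_b\le4\Delta_b$, so only finitely many weight vectors can occur.

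**Choice of design.** For each nonempty graph and each weight vector, fix in advance an admissible design within a factor two of the infimum in Definition 4, with $d_b$ in place of $\Delta_b$. For the recovered graph, its objective is at most $4\Psi(\mu_0)$.

The rescaling $(\epsilon,n)\mapsto(\epsilon/\sqrt\tau,\tau n)$ preserves admissibility and the objective. Rescale so that $\sum_bd_bn_b=B/224$. Then $n_b=\Theta(B)$, $\epsilon_x=\Theta(B^{-1/2})$, and

$$
\sum_xp_x\epsilon_x\le C\Psi(\mu_0)/\sqrt B .
$$

If the graph is empty, skip this choice.

It remains to include the tied arms whose gap is zero. Put $\omega=\min(B^{1/4},\sqrt{T/B})\to\infty$. For each context with $|O_x|\ge2$, add edges to the boxes of these arms and charge them to the context. Give these boxes $d_b=0$ and $n_b=B\omega$. Give each newly added context the accuracy $\epsilon_x=(B\sqrt\omega)^{-1/2}$. On all added edges $\ell_{xb}\to\infty$, so Lemma 4 applies for large $T$.

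Run the selection procedure, followed by MOSS. If $|O_x|=1$, return its only element.

**The two regrets.** For large $T$, each box of positive weight has true gap at most $2\Delta_b\le4d_b$. By Lemma 4(i), these boxes cost at most $4\cdot28\cdot B/224=B/2$. Boxes of weight zero have true gap at most $2B^{-1/3}$, and cost $O(B^{2/3}\omega)=o(B)$. The pilot and MOSS cost $O(B^{3/4}+\sqrt T)=o(B)$. So $\mathbb E[\mathrm{CR}]\le B$ for large $T$.

The procedure needs $O(B\omega)=o(T)$ visits per cell, so it finishes except with probability $e^{-\Omega(T)}$. For large $T$, each $O_x$ contains a best second-task arm for every instance in $\mathcal P_T$. Lemma 4(ii) gives $\mathbb E[\mathrm{SR}]\le C\Psi(\mu_0)/\sqrt B+o(B^{-1/2})$. ∎

## E Proof of Proposition 1

(a) Every box has one edge, which can be charged to it. Admissibility therefore reduces to $n_b\ge\epsilon_x^{-2}$ on each edge. Let $h_x$ be the sum of the gaps of the neighbors of $x$. Hölder's inequality gives

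$$
\sum_xp_x^{2/3}h_x^{1/3}\le\Big(\sum_xp_x\epsilon_x\Big)^{2/3}\Big(\sum_xh_x\epsilon_x^{-2}\Big)^{1/3},
$$

with equality at $\epsilon_x=(h_x/p_x)^{1/3}$.

(b) For the upper bound take $n_b=1$ and $p_i\epsilon_i^2=1+2\log\min(i,k)$. Charge the edges of contexts $i\le k$ to the boxes, and the other edges to their contexts. Boxes have load at most $e^{-1}\sum_ii^{-2}<1$, and contexts have load at most $1/(ek)$. So the design is admissible, and its objective has the stated order.

For the lower bound, rescale an admissible design so that $\sum_bn_b=k$. Then $k'\ge k/2$ boxes have $n_b\le2$. Put $y_i=p_i\epsilon_i^2$, and let $y_{(1)}\le y_{(2)}\le\cdots$ be its increasing rearrangement.

Consider the edges between these $k'$ boxes and the $i$ contexts with the smallest $y$. Each is charged to one of these $i+k'$ vertices, so $ik'e^{-2y_{(i)}}\le i+k'$. Together with $\ell_{xb}\ge1$, this gives

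$$
2y_{(i)}\ge\max\Big\{1,\ \log\frac{\min(i,k)}3\Big\}\ge c\big(1+\log\min(i,k)\big).
$$

By the rearrangement inequality, $\sum_ip_i\epsilon_i=\sum_i\sqrt{p_iy_i}\ge\sum_i\sqrt{p_iy_{(i)}}$. Multiplying by $(\sum_b\Delta n_b)^{1/2}=\sqrt{k\Delta}$ completes the proof. ∎
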